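# A Short Proof of the Error Bound for Sparse Regression via $L_\infty$ Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest gap between two fuselages governs the quality of their join. Motivated by this, Du, Cao, Hunt, Huo and Shi studied $\ell_1$ minimization under an $\ell_\infty$ constraint on the residual. Their main theorem bounds the estimation error by $O(\sigma\sqrt{S\log p/n})$ under a restricted eigenvalue condition, when the columns of the design have $\ell_1$ norm $O(\sqrt n)$. We prove this theorem, with an explicit constant, by a union bound and two displayed lines. The proof works directly with the fitted values and needs no Gram matrix, no standardization of the design and no preliminary error bound. The same lines remove a factor $\sqrt S$ from their bound for general designs and give the prediction error. An example shows that the main bound is attained up to a factor of 8.

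## 1 Introduction

Two composite fuselages rarely match along their interface, so a few actuators adjust their shapes before they are joined. Du, Cao, Hunt, Huo and Shi [7, 8] choose the actuator forces by a sparse regression with the $\ell_\infty$ loss. Their main guarantee, Theorem 3.5 of [7], is that an $S$-sparse vector in $\mathbb R^p$ is estimated from $n$ measurements with error $O(\sigma\sqrt{S\log p/n})$.

The proof in [7] follows the analysis of the Dantzig selector [4, 2]. It converts the constraint on the residual into a bound on $\|X^TX\nu\|_\infty$, where $X$ is the design and $\nu$ is the estimation error. This route has two costs. (1) It passes from the measurements to the coefficients and back, with a duality inequality each way. (2) For general designs, it needs standardized columns and loses a factor $\sqrt S$.

This note avoids the conversion. The constraint already says that every coordinate of $u=X\nu/\sqrt n$ is at most $2\lambda_0$ in absolute value, where $\lambda_0$ is the tuning parameter. Hence $u_i^2\le 2\lambda_0|u_i|$, and the sum of the $|u_i|$ is exactly what the hypothesis on the columns controls.

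The ingredients are classical. The cone inequality is due to Donoho and Huo [6], and its combination with a "tube" bound on $X\nu$ is due to Candès, Romberg and Tao [3]. The restricted eigenvalue condition comes from Bickel, Ritov and Tsybakov [2]. Measuring $X\nu$ in $\ell_1$ is customary for column-sparse matrices [1]. The closest argument, and the simplest earlier proof of the theorem that we know, is that of [7] itself. All numbering and comparisons refer to [7]; we have not consulted the proofs in the journal version [8].

### 1.1 Notations

We write $X_j$ for the $j$th column of $X\in\mathbb R^{n\times p}$, and $\|X\|_1=\max_j\|X_j\|_1$. For a vector $v$ and an index set $\mathcal S$, the restriction of $v$ to $\mathcal S$ is $v_{\mathcal S}$, and the complement of $\mathcal S$ is $\mathcal S^c$.

### 1.2 Outline

Section 2 recalls the model and related work. Section 3 states the results, numbered to match their counterparts in [7]. Section 4 tests them on an explicit design and compares the two proofs. Section 5 concludes. The Appendix contains the proofs, which rely on no cited result.

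## 2 Physical model

In [7], the vector $Y$ records the weighted initial gap between the fuselages, and $\beta$ lists the forces at the candidate actuator positions. The column $X_j$ is the reduction of the gap caused by a unit force at position $j$. The remaining gap is $Y-X\beta$, and the goal is to make its largest entry small with few nonzero forces. A bound on $\|X\|_1$ limits the total displacement that one unit force can produce.

Two lines of work treat related estimators. In statistics, Yi and Neykov [10] analyze $\ell_\infty$ regression and its $\ell_1$-penalized version for random designs and uniform noise. In compressed sensing, Dirksen, Lecué and Rauhut [5] analyze $\ell_\infty$-constrained basis pursuit for random matrices, and Tang and Nehorai [9] bound the error by restricted singular values defined for a general residual norm. Here the design is deterministic.

## 3 Theoretical Results

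### 3.1 Statistical model

Let $Y=X\beta^*+\epsilon$, where $\beta^*$ vanishes outside a set $\mathcal S$ with $|\mathcal S|\le S$. For $\lambda_0>0$, let $\hat\beta$ be any solution of

$$
\min_{\beta\in\mathbb R^p}\ \|\beta\|_1\quad\text{subject to}\quad \frac1{\sqrt n}\|Y-X\beta\|_\infty\le\lambda_0. \tag{1}
$$

This is the program for which the theorems of [7] are stated. It has a solution whenever it is feasible, since the feasible set is closed and the objective is coercive.

**Assumption 3.1.** For every $i$ and every $t>0$, $\ \mathbb P(|\epsilon_i|>t)\le 2e^{-t^2/(2\sigma^2)}$.

This is the sub-Gaussian tail bound used in [7]. We do not need the $\epsilon_i$ to be independent.

### 3.2 Main results

#### 3.2.1 Restricted strong convexity assumption

The condition on the design is that of [7].

**Assumption 3.2.** There is $\gamma>0$ such that $\frac1n\|X\nu\|_2^2\ge\gamma\|\nu\|_2^2$ for all $\nu$ in the cone
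$$\mathcal C=\{\nu\in\mathbb R^p:\ \|\nu_{\mathcal S^c}\|_1\le\|\nu_{\mathcal S}\|_1\}.$$

#### 3.2.2 Estimation error upper-bound

Let $\mathcal E$ be the event that $\beta^*$ is feasible for (1). As in [7], all error bounds hold on this event.

**Lemma 3.3.** *Under Assumption 3.1, $\mathbb P(\mathcal E)\ge 1-2n\,e^{-n\lambda_0^2/(2\sigma^2)}$. For $\lambda_0=\sigma\sqrt{\alpha\log p/n}$, this lower bound equals $1-2np^{-\alpha/2}$.*

The first error bound puts no condition on the columns.

**Theorem 3.4.** *Under Assumption 3.2, on $\mathcal E$,*
$$\|\hat\beta-\beta^*\|_2\le 2\lambda_0\sqrt{n/\gamma}.$$

For $\lambda_0=O(\sigma\sqrt{\log p/n})$ this is $O(\sigma\sqrt{\log p})$, compared with $O(\sigma\sqrt{S\log p})$ in [7]. The main theorem is next. Its proof does not use Theorem 3.4.

**Theorem 3.5.** *Suppose that Assumption 3.2 holds and that $\|X\|_1\le K\sqrt n$. Then, on $\mathcal E$,*
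$$\|\hat\beta-\beta^*\|_2\le\frac{4K}{\gamma}\sqrt S\,\lambda_0. \tag{2}$$
*In particular, if Assumption 3.1 holds and $\lambda_0=\sigma\sqrt{\alpha\log p/n}$, then with probability at least $1-2np^{-\alpha/2}$,*
$$\|\hat\beta-\beta^*\|_2\le\frac{4K\sqrt\alpha}{\gamma}\,\sigma\sqrt{\frac{S\log p}{n}}.$$

Inequality (2) holds for every $\lambda_0>0$, so it covers every choice $\lambda_0=O(\sigma\sqrt{\log p/n})$. The hypotheses, rate and probability of [7] are therefore all retained.

#### 3.2.3 Prediction error upper-bound

**Theorem 3.6.** *Under the hypotheses of Theorem 3.5, on $\mathcal E$,*
$$\frac1{\sqrt n}\|X(\hat\beta-\beta^*)\|_2\le 4K\lambda_0\sqrt{S/\gamma}. \tag{3}$$

The factor $1/\sqrt n$ is missing from the statement of Theorem 3.6 in [7], although it appears in the proof there. Section 4 shows that it is needed.

## 4 Case study

### 4.1 A block design

Suppose that each actuator moves its own $k$ measurement points. Fix $K,\gamma>0$ such that $k=K^2/\gamma$ is an integer, and put $n=kp$ and $a=\gamma\sqrt n/K$. Split the rows into $p$ blocks of size $k$. Let $X_j$ equal $a$ on the $j$th block and $0$ elsewhere. Then
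$$\|X\|_1=K\sqrt n,\qquad \tfrac1nX^TX=\gamma I.$$
Let the $\epsilon_i$ be independent and uniform on $\{-\sigma,\sigma\}$, so that Assumption 3.1 holds.

**Proposition 4.1.** *Let $\sqrt n\lambda_0\ge2\sigma$ and $|\mathcal S|=S$, and let $\beta_j^*=2K\lambda_0/\gamma$ for $j\in\mathcal S$. Then $\mathcal E$ always occurs, and the left sides of (2) and (3) are at least one eighth of their right sides.*

So the dependence of both bounds on $K,\gamma,S$ and $\lambda_0$ is correct.

The case $K=\gamma=1$, where $n=p$ and $X=\sqrt n\,I$, also explains two features of the statements.

- For $\lambda_0=\sigma\sqrt{\alpha\log p/n}$ with $\alpha\log p\ge4$, the proposition gives $\|X(\hat\beta-\beta^*)\|_2\ge\frac12\sigma\sqrt{\alpha S\log p}$. Hence the factor $1/\sqrt n$ in (3) cannot be omitted.
- For $\sqrt n\lambda_0=\sigma/2$, the event $\mathcal E$ fails and the constraint forces $|\hat\beta_j-\beta_j^*|\ge\sigma/(2\sqrt n)$ for every $j$. The estimation error is then at least $\sigma/2$. Hence the restriction to $\mathcal E$, which is implicit in the theorems of [7], cannot simply be dropped.

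### 4.2 Comparisons

The appendix of [7] first standardizes the design and reduces to $\sigma=1$. It then proves the bound for general designs in four stages:

1. It passes to the Gram matrix and applies Hölder's inequality in $\mathbb R^p$.
2. It compares $\|\nu\|_1$ with $\|\nu\|_2$ on the cone.
3. It applies Hölder's inequality in $\mathbb R^n$ to each entry of $X^TX\nu$.
4. It bounds the column norms using the standardization.

The main theorem is obtained by returning to this proof and changing stage 4.

Our proof omits the reductions and the preliminary theorem. It replaces stages 1 and 3 by the scalar inequality $u_i^2\le2\lambda_0|u_i|$ and the triangle inequality. The union bound, the cone inequality and stage 2 are common to both proofs. The proof in [7] is already elementary, and for Theorem 3.5 the two arguments lead to the same constant. The gain there is a more direct derivation from the same classical facts.

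Working with $u$ also explains the rate. The estimates in Appendix A.2 give
$$\|u\|_1\le\sqrt m\,\|u\|_2,\qquad m=4K^2S/\gamma,$$
just as if $u$ had only $m$ nonzero coordinates. Bound (2) is precisely the bound of Theorem 3.4 with $n$ replaced by $m$. Thus the column hypothesis improves the rate by limiting how many measurements the error can effectively occupy.

## 5 Conclusions

The estimation bound of [7] follows from the cone inequality and one chain of inequalities for the fitted error. That chain also gives the correctly normalized prediction bound, and its first step gives a bound for general designs that does not involve the sparsity. The estimation and prediction bounds under the column hypothesis are sharp up to an absolute constant.

## References

[1] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Proc. 46th Allerton Conference*, 2008.

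[2] P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37:1705–1732, 2009.

[3] E. J. Candès, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* 59:1207–1223, 2006.

[4] E. J. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35:2313–2351, 2007.

[5] S. Dirksen, G. Lecué and H. Rauhut. On the gap between RIP-properties and sparse recovery conditions. arXiv:1504.05073, 2015.

[6] D. L. Donoho and X. Huo. Uncertainty principles and ideal atomic decomposition. *IEEE Trans. Inform. Theory* 47:2845–2862, 2001.

[7] J. Du, S. Cao, J. H. Hunt, X. Huo and J. Shi. Optimal shape control via $L_\infty$ loss for composite fuselage assembly. arXiv:1911.03592, 2019.

[8] J. Du, S. Cao, J. H. Hunt, X. Huo and J. Shi. A new sparse-learning model for maximum gap reduction of composite fuselage assembly. *Technometrics* 64, 2022.

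[9] G. Tang and A. Nehorai. Verifiable and computable performance analysis of sparsity recovery. arXiv:1102.4868, 2011.

[10] Y. Yi and M. Neykov. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. arXiv:2108.07630, 2021.

## Appendix A: Proofs

Sections A.1 and A.2 together are the entire proof of the main theorem. Throughout, $\nu=\hat\beta-\beta^*$ and $u=X\nu/\sqrt n$.

### A.1 Proof of Lemma 3.3

The event $\mathcal E$ fails only if $|\epsilon_i|>\sqrt n\lambda_0$ for some $i$. Each of these $n$ events has probability at most $2e^{-n\lambda_0^2/(2\sigma^2)}$. ∎

### A.2 Proof of Theorem 3.5

On $\mathcal E$, both $\hat\beta$ and $\beta^*$ are feasible, so $|u_i|\le2\lambda_0$ for all $i$, and $\|\hat\beta\|_1\le\|\beta^*\|_1$ by optimality. Since $\beta^*$ vanishes outside $\mathcal S$,

$$
\|\nu_{\mathcal S^c}\|_1=\|\hat\beta\|_1-\|\hat\beta_{\mathcal S}\|_1\le\|\beta^*_{\mathcal S}\|_1-\|\hat\beta_{\mathcal S}\|_1\le\|\nu_{\mathcal S}\|_1. \tag{4}
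$$

Thus $\nu\in\mathcal C$, and

$$
\gamma\|\nu\|_2^2\ \le\ \|u\|_2^2\ \le\ 2\lambda_0\|u\|_1\ \le\ 2\lambda_0K\|\nu\|_1\ \le\ 4\lambda_0K\sqrt S\,\|\nu\|_2. \tag{5}
$$

The four steps use, in order:

1. Assumption 3.2.
2. The inequality $u_i^2\le2\lambda_0|u_i|$.
3. The triangle inequality for $u=\sum_j\nu_jX_j/\sqrt n$.
4. The bound $\|\nu\|_1\le2\|\nu_{\mathcal S}\|_1\le2\sqrt S\|\nu\|_2$, from (4) and Cauchy–Schwarz.

If $\nu\ne0$, dividing by $\gamma\|\nu\|_2$ gives (2); if $\nu=0$, (2) is trivial. The probability statement follows from Lemma 3.3. ∎

### A.3 Proofs of Theorems 3.4 and 3.6

The bound $|u_i|\le2\lambda_0$ and inequality (4) do not use the column hypothesis. They give $\gamma\|\nu\|_2^2\le\|u\|_2^2\le4n\lambda_0^2$, which is Theorem 3.4.

Substituting (2) into the last term of (5) gives $\|u\|_2^2\le16K^2S\lambda_0^2/\gamma$, which is Theorem 3.6. ∎

### A.4 Proof of Proposition 4.1

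Put $t=\sqrt n\lambda_0\ge2\sigma$. Since $\|\epsilon\|_\infty=\sigma\le t$, the event $\mathcal E$ occurs.

Program (1) separates over the coordinates. The constraint on $\beta_j$ is
$$\max_i\epsilon_i-t\ \le\ a(\beta_j-\beta_j^*)\ \le\ \min_i\epsilon_i+t,$$
where $i$ ranges over the $j$th block. For $j\in\mathcal S$ we have $a\beta_j^*=2t$, so every feasible $\beta_j$ satisfies $a\beta_j\ge t-\sigma>0$. The minimizer of $|\beta_j|$ is therefore the left endpoint, and
$$a\nu_j=\max_i\epsilon_i-t\le-t/2.$$
Hence $|\nu_j|\ge t/(2a)=K\lambda_0/(2\gamma)$ for each $j\in\mathcal S$. It follows that
$$\|\nu\|_2\ge\frac{K\sqrt S\,\lambda_0}{2\gamma},\qquad \|u\|_2=\sqrt\gamma\,\|\nu\|_2\ge\frac{K\lambda_0}{2}\sqrt{S/\gamma}.$$
These are one eighth of the right sides of (2) and (3). ∎
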